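# A Farey Threshold for the Independent Natural Extension of Finite Positive Credal Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Epistemic independence for choice functions implies neither S-independence nor complete independence. We show that these implications return when the marginals are small, and we determine how small. Consider $n$ variables with $d$ values each, where $d=2$ or $n\ge14$, and E-admissible marginals based on finite sets of strictly positive mass functions. If every set has fewer than $\tau(d,n)$ elements, then the independent natural extension, under many-to-many subset independence, is the completely independent product. Here $\tau(d,n)$ counts the coprime pairs in a $d^{n-2}\times(d-1)d^{n-2}$ rectangle. An example built from Farey fractions shows that the bound cannot be raised by one. For $n=2,3,4,\dots$ coins, the thresholds are $3,5,13,45,161,649,\dots$. For the many-to-one extension, the corresponding threshold is $d^{n-1}+1$, for all $d,n\ge2$.

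**Keywords:** choice function, epistemic independence, S-irrelevance, complete independence, subset sums, Farey fractions

## 1. Introduction

A choice function can distinguish a set of probabilities from its convex hull. It can therefore express that a coin has one of finitely many biases, without admitting the biases in between. This makes epistemic independence demanding: every observation about the other variables must lead back to one of the listed biases, and there are many possible observations. If the list is short, there may be no room left for stochastic dependence.

Van Camp, Blackwell and Konek [11] studied epistemically independent products of choice functions. They showed that the completely independent product is one such product [11, Example 3], and that epistemic independence does not imply S-independence [11, Example 4]. We determine the size of marginal below which the first statement improves to "the smallest such product", and below which counterexamples of the second kind are impossible. For strictly positive marginals on spaces of equal size, our answer is exact for any number of binary variables, and for at least fourteen variables with any number of values.

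The closest earlier results derive strong independence from additional conditions on the *joint* model, such as a strong Markov condition [2] or exchangeability [3]; see also Moral and Cano [7]. De Bock and De Cooman [5] develop the consequences of *assuming* S-irrelevance, a notion due to Seidenfeld [9]. Here we assume nothing about the joint model beyond coherence and epistemic independence. Our counting argument uses a geometric idea of Solymosi [10], in the form developed by Balog and Roche-Newton [1].

Sections 2 and 3 set up the framework, and Section 4 contains the main results. Section 5 treats the many-to-one extension and shows that Theorem 20 and Proposition 22 of [11] do not hold as stated. Those remarks concern the conference version only; the journal version [12] presents its result as a many-to-one extension. All proofs follow the references.

## 2. Sets of Desirable Gamble Sets

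A *gamble* is a real function on a finite possibility space, and a *gamble set* is a finite non-empty set of gambles. We write $\mathbb I_G$ for the indicator of an event $G$, and $E_p$ for expectation under a mass function $p$.

A set of desirable gambles $D$ is *coherent* if it is a convex cone that excludes $0$ and contains all other non-negative gambles. Let $K_D$ consist of the gamble sets that meet $D$. By De Bock and De Cooman [4, Theorem 9], a set of desirable gamble sets $K$ is *coherent* exactly when
$$\mathbf D(K):=\{D\text{ coherent}:K\subseteq K_D\}\neq\emptyset\quad\text{and}\quad K=\bigcap_{D\in\mathbf D(K)}K_D .$$
The reader may take this as the definition. Such a $K$ encodes a choice function.

For coherent $D$, let $\mathscr M(D)$ be the compact convex set of mass functions $p$ with $E_p(f)\ge0$ for all $f\in D$. Separating a point from a convex cone gives the standard fact
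$$f\notin D\ \Rightarrow\ E_p(f)\le0\text{ for some }p\in\mathscr M(D).\tag{1}$$
In particular, $\mathscr M(D)\ne\emptyset$.

**Definition 1 (Compatible mass functions)** *For coherent $K$, let $\mathscr M(K):=\bigcup_{D\in\mathbf D(K)}\mathscr M(D)$. A mass function is* positive *if it vanishes nowhere, and $K$ is* positive *if all elements of $\mathscr M(K)$ are.*

A non-empty set $\mathscr P$ of positive mass functions determines the *E-admissible* model
$$K_{\mathscr P}:=\{A:(\forall p\in\mathscr P)(\exists f\in A)\,E_p(f)>0\}.$$
It is coherent, being the intersection over $p\in\mathscr P$ of the $K_{D_p}$, where $D_p:=\{f:E_p(f)>0\}$.

## 3. Multivariate Sets of Desirable Gamble Sets

Throughout, $X_1,\dots,X_n$ are $n\ge2$ variables whose possibility spaces $\mathscr X_j$ have $d\ge2$ elements each. For an index set $O$, the tuple $X_O$ takes values in $\mathscr X_O:=\prod_{j\in O}\mathscr X_j$. We abbreviate $\{k,\dots,\ell\}$ to $k{:}\ell$.

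**Marginalization** We identify a gamble on $\mathscr X_O$ with its cylindrical extension. The marginal $\operatorname{marg}_OK$ consists of the elements of $K$ whose gambles depend on $X_O$ only. We write $p_O$ for the marginal of a mass function $p$, and $p_O(\cdot|G)$ for its conditional version.

**Lemma 2** *Let $K$ be coherent on $\mathscr X_{1:n}$. A mass function $q$ on $\mathscr X_O$ is the marginal of an element of $\mathscr M(K)$ if and only if every $A\in\operatorname{marg}_OK$ contains an $f$ with $E_q(f)\ge0$. Consequently, $\mathscr M(K)$ is compact, $\mathscr M(\operatorname{marg}_OK)=\{p_O:p\in\mathscr M(K)\}$, and $\mathscr M(K_{\mathscr P})=\mathscr P$ for finite $\mathscr P$.*

**Independent Products** Write $\mathbb I_GA:=\{\mathbb I_Gf:f\in A\}$.

**Definition 3 ([11, Definition 17])** *A coherent $K$ is* epistemically independent *if $A\in K\Leftrightarrow\mathbb I_GA\in K$ for all disjoint non-empty $I,O\subseteq1{:}n$, all gamble sets $A$ on $\mathscr X_O$ and all non-empty $G\subseteq\mathscr X_I$. If its marginals are $K_1,\dots,K_n$, it is an* independent product *of them. The smallest independent product is the* independent natural extension.

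Intersections of independent products are independent products, so the smallest exists as soon as one does. Every independent product includes the assessment
$$\{\mathbb I_GA: j\in1{:}n,\ A\in K_j,\ \emptyset\ne G\subseteq\mathscr X_{1:n\setminus\{j\}}\}.\tag{2}$$

For E-admissible models and gamble sets $A$ on $\mathscr X_O$, Bayes's rule gives
$$\mathbb I_GA\in K_{\mathscr P}\ \Leftrightarrow\ A\in K_{\{p_O(\cdot|G)\,:\,p\in\mathscr P\}}.\tag{3}$$
Given non-empty sets $\mathscr P_j$ of positive mass functions, let $\mathscr P^\times:=\{\nu_1\times\dots\times\nu_n:\nu_j\in\mathscr P_j\}$. By (3), the *completely independent product* $K_{\mathscr P^\times}$ is an independent product of the $K_{\mathscr P_j}$.

**Lemma 4** *Let $K_1,\dots,K_n$ be coherent and positive, let $K$ be coherent and include (2), and let $p\in\mathscr M(K)$.*

*(i) The mass function $p$ is positive, and $p_j(\cdot|G)\in\mathscr M(K_j)$ for all $j$ and all non-empty $G\subseteq\mathscr X_{1:n\setminus\{j\}}$.*

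*(ii) If $K$ is an independent product, then $p_O(\cdot|G)\in\mathscr M(\operatorname{marg}_OK)$ for all $O$ and $G$ as in Definition 3.*

**S-Irrelevance** The next notion says that the agent refuses to pay for observing $X_I$ before a decision that concerns $X_1$ alone.

**Definition 5 ([5]; [11, Definition 23])** *For non-empty $I\subseteq2{:}n$, $X_I$ is* S-irrelevant *to $X_1$ with respect to $K$ if*
$$\Big\{f_G-\sum_{G'\in\mathscr G}\mathbb I_{G'}f_{G'}+\varepsilon:G\in\mathscr G\Big\}\in K$$
*for all partitions $\mathscr G$ of $\mathscr X_I$, all gambles $f_G$ on $\mathscr X_1$ and all $\varepsilon>0$.*

Its connection with factorization goes back to [5, 9]. We need the following version.

**Lemma 6** *Let $K$ be coherent, with $\mathscr M(\operatorname{marg}_1K)$ finite. Then $X_I$ is S-irrelevant to $X_1$ if and only if $X_1$ and $X_I$ are stochastically independent under every $p\in\mathscr M(K)$.*

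## 4. Independent Natural Extension

Let $N:=d^{n-2}$, and define
$$\tau(d,n):=\big|\{(a,b)\in\mathbb Z^2:0\le a\le N,\ 0\le b\le(d-1)N,\ \gcd(a,b)=1\}\big|.$$
As $n\to\infty$, this is asymptotic to $\frac6{\pi^2}(d-1)d^{2n-4}$. For coins, $\tau(2,n)=1+2\sum_{k\le2^{n-2}}\varphi(k)$, where $\varphi$ is Euler's totient function. Our exact lower bound assumes that
$$d=2\quad\text{or}\quad d^{\,n-4}\ge20000,\tag{4}$$
which holds for every $d$ when $n\ge14$.

**Theorem 7 (Lower bound)** *Assume (4). Let $K$ be any independent product of coherent positive $K_1,\dots,K_n$. If $|\mathscr M(K_1)|<\tau(d,n)$, then $X_{2:n}$ is S-irrelevant to $X_1$ with respect to $K$.*

Only one marginal has to be small. The other marginals, and $K$ itself, need be neither E-admissible nor Archimedean. When all marginals are small and E-admissible, we obtain the extension explicitly.

**Corollary 8** *Assume (4). Let each $\mathscr P_j$ be a non-empty set of fewer than $\tau(d,n)$ positive mass functions. Then the independent natural extension of $K_{\mathscr P_1},\dots,K_{\mathscr P_n}$ is $K_{\mathscr P^\times}$.*

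For instance, $\tau(2,6)=161$. So for six or more coins whose possible biases are whole percentages between $1$ and $99$, epistemic independence already yields complete independence.

Neither result can be improved, even approximately.

**Theorem 9 (Sharpness)** *For all $d,n\ge2$ and $\rho\in(0,1)$, there is a set $\mathscr F$ of exactly $\tau(d,n)$ positive mass functions with the following property. If $K$ is the independent natural extension of $n$ copies of $K_{\mathscr F}$, then under some $p\in\mathscr M(K)$, an event about $X_1$ and an event about $X_2$ have correlation $\rho$. In particular, $X_2$ is not S-irrelevant to $X_1$, and $K$ is not the completely independent product.*

**Example 1** For four coins, $\mathscr F$ consists of the thirteen biases $\frac12+\rho(\lambda-\frac12)$ with
$$\lambda\in\{0,\tfrac15,\tfrac14,\tfrac13,\tfrac25,\tfrac37,\tfrac12,\tfrac47,\tfrac35,\tfrac23,\tfrac34,\tfrac45,1\}.$$
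These allow two of the coins to be almost perfectly correlated when $\rho$ is close to $1$. With any twelve biases in $(0,1)$, no correlation is possible.

**Isolating a Dependent Pair** Theorem 7 has two ingredients. The first says that if any dependence is compatible with an independent product, then so is a dependence of the simplest form.

**Proposition 10** *Let $K$ be an independent product of coherent positive $K_1,\dots,K_n$, with $\mathscr M(K_1)$ finite. Suppose that $X_1$ and $X_{2:n}$ are dependent under some element of $\mathscr M(K)$. Then, after renumbering $X_2,\dots,X_n$, the set $\mathscr M(K)$ contains a mass function $q\times r_3\times\dots\times r_n$, where $q$ is a non-product mass function on $\mathscr X_{1:2}$ and $r_k$ is a mass function on $\mathscr X_k$.*

**Counting Slopes** The second ingredient counts the conditional expectations of such a mass function.

By a *list* we mean a finite non-empty multiset of positive reals. We write $|w|$ for the length of a list $w$, and $S(w)$ for its set of subset sums, including $0$. The list $ww'$ consists of all $|w||w'|$ products of an entry of $w$ and an entry of $w'$. An empty product of lists is the list $(1)$.

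Given vectors $u_1,\dots,u_d\in\mathbb R_{>0}\times\mathbb R$, not all parallel, consider the Minkowski sum
$$Z(w):=S(w)u_1+\dots+S(w)u_d.$$
Let $\sigma(w)$ be the number of different slopes of its non-zero vectors.

**Proposition 11** *Assume (4). For all such $u_1,\dots,u_d$ and all lists $r_3,\dots,r_n$ of length $d$, we have $\sigma(r_3\cdots r_n)\ge\tau(d,n)$.*

## 5. Contrasting Many-to-Many with Many-to-One Independence

The formula for $\bigotimes_jK_j$ in [11] describes the smallest coherent set that includes (2). We call it the *many-to-one extension*. Its threshold is of a lower order.

**Theorem 12** *Let $d,n\ge2$. If each $\mathscr P_j$ is a non-empty set of at most $d^{n-1}$ positive mass functions, then $\bigotimes_jK_{\mathscr P_j}=K_{\mathscr P^\times}$. There are sets $\mathscr P_j$ of $d^{n-1}+1$ positive mass functions for which $\bigotimes_jK_{\mathscr P_j}\subsetneq K_{\mathscr P^\times}$.*

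For coherent $D_j$, let $\bigotimes_jD_j$ be the smallest coherent set of desirable gambles that contains every $\mathbb I_Gf$ with $f\in D_j$ and $\emptyset\ne G\subseteq\mathscr X_{1:n\setminus\{j\}}$. It exists by [6, Theorem 19]. Theorem 20 of [11] asserts that $\bigotimes_jK_j$ is the independent natural extension, and that
$$\bigotimes_jK_j=\bigcap\big\{K_{\bigotimes_jD_j}:D_j\in\mathbf D(K_j)\text{ for all }j\big\}.\tag{5}$$
Both assertions need to be restricted.

**Corollary 13** *(i) Equation (5) holds for all E-admissible marginals based on at most $m$ positive mass functions if and only if $m\le d^{n-1}$.*

*(ii) For $d=2$ and every $n\ge4$, there are such marginals with $m=2^{n-1}+1$ whose many-to-one extension is not an independent product.*

The gap in the proof of (5) in [11] is its use of Proposition 19. That proposition concerns the assessment generated by the models $K_{\operatorname{marg}_jD^*}$, which can be strictly larger than the assessment generated by the $K_j$.

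**Example 2** Proposition 22 of [11] deduces from (5) that the gambles in a desirable gamble set may be called off on *different* events. Take two coins and $\rho=\frac12$ in Theorem 9. The biases are then $\frac14,\frac12,\frac34$, and under the compatible $p$ constructed in its proof, the coins are fair and agree with probability $\frac34$. The set $\{\mathbb I_{X_1=H}-\frac25,\ \mathbb I_{X_1=T}-\frac25\}$ is desirable. Multiply its first gamble by $\mathbb I_{X_2=T}$ and its second by $\mathbb I_{X_2=H}$. Both products have negative $p$-expectation, so by Lemma 2 the resulting set is not in the independent natural extension.

## 6. Discussion

For finite positive credal sets, the relation between the independence concepts depends on the number of variables. With $m$ biases per coin, many-to-one independence is guaranteed to give complete independence from $\log_2m+O(1)$ coins onwards. For many-to-many independence, the number is $\frac12\log_2m+O(1)$. Both counts are optimal.

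It is essential that all events count as irrelevant. If Definition 3 is imposed only for singletons $G$, the construction in Theorem 9 needs just the three parameters $\lambda\in\{0,1/d,1\}$, however large $n$ is.

We have not determined the exact threshold in Corollary 8 when $d,n\ge3$ and $d^{n-4}<20000$. By Theorems 9 and 12, it always lies between $d^{n-1}+1$ and $\tau(d,n)$. These bounds agree for $n=2$. Extending Proposition 11 to the remaining cases would close the gap.

## Supplementary Material: Proofs

**Proof of Lemma 2.** Necessity holds because every $A\in K$ meets every $D\in\mathbf D(K)$.

Conversely, suppose that $q$ is not such a marginal. For each $D\in\mathbf D(K)$, separate $q$ from the compact convex set $\{p_O:p\in\mathscr M(D)\}$. This gives a gamble $f_D$ on $\mathscr X_O$ with $E_q(f_D)<0<E_p(f_D)$ for all $p\in\mathscr M(D)$. By (1), $f_D\in D$.

Give the power set of the set of gambles its compact product topology. The subset $\mathbf D(K)$ is closed, because each of its defining conditions involves finitely many gambles. It is covered by the open sets $\{D':f_D\in D'\}$, and hence by finitely many of them. The corresponding $f_D$ form a gamble set $A$ that meets every element of $\mathbf D(K)$. So $A\in\operatorname{marg}_OK$, although all its gambles have negative $q$-expectation.

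With $O=1{:}n$, the criterion describes $\mathscr M(K)$ as an intersection of closed subsets of the simplex. Applying the criterion to both $K$ and $\operatorname{marg}_OK$ gives the identity for marginals. Finally, $\mathscr P\subseteq\mathscr M(K_{\mathscr P})$ is clear. If $\mathscr P$ is finite and $q\notin\mathscr P$, choose gambles $f_p$ with $E_q(f_p)<0<E_p(f_p)$. Then $\{f_p:p\in\mathscr P\}\in K_{\mathscr P}$ excludes $q$. ∎

**Proof of Lemma 4.** If $p(G)>0$ and $\mathbb I_GA\in K$, then Lemma 2 gives an $f\in A$ with $E_p(f|G)\ge0$. Applying Lemma 2 to $K_j$, or to $\operatorname{marg}_OK$, proves both membership claims whenever $p(G)>0$. In particular, if $p(X_{1:j-1}=x_{1:j-1})>0$, then the conditional mass function of $X_j$ given this event is positive. Induction on $j$, starting with the sure event, shows that $p$ is positive. ∎

**Proof of Lemma 6.** Suppose that $X_1$ and $X_I$ are dependent under $p\in\mathscr M(K)$. Then there are a gamble $f$ on $\mathscr X_1$ and a non-empty proper $G\subset\mathscr X_I$ with $E_p(f)=0$ and $c:=E_p(\mathbb I_Gf)>0$. In Definition 5, take $\mathscr G=\{G,G^c\}$, $f_G=f$, $f_{G^c}=0$ and $\varepsilon=c/2$. Both resulting gambles have expectation $-c/2$, so the set is not in $K$.

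Conversely, assume stochastic independence, and let $D\in\mathbf D(K)$. The set $\{p_1:p\in\mathscr M(D)\}$ is convex and finite, so it is a singleton $\{\nu\}$. Given the data in Definition 5, choose $G$ maximizing $E_\nu(f_G)$. The corresponding gamble has expectation at least $\varepsilon$ under every $p\in\mathscr M(D)$, so it belongs to $D$ by (1). Since $D$ was arbitrary, the gamble set belongs to $K$. ∎

**Proof of Proposition 10.** The case $n=2$ is trivial, so let $n\ge3$. Write $\mathscr M_O:=\{p_O:p\in\mathscr M(K)\}$. By Lemmas 2 and 4, these sets are compact, consist of positive mass functions, and contain all conditionals $p_O(\cdot|G)$ on events about the other variables. We will (i) choose $q$, (ii) show that every extension of $q$ factorizes, and (iii) choose the $r_k$.

For (i), choose a gamble $g$ on $\mathscr X_1$ whose expectations under the finitely many elements of $\mathscr M(K_1)$ are all different. For $p\in\mathscr M(K)$, define
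$$v_p(x):=E_p(g\,|\,X_{2:n}=x).$$
All these functions take values in one finite set, and by assumption some $v_p$ is non-constant. Let $\beta$ be the largest value taken by any non-constant $v_p$, and fix a non-constant $v_p$ that takes it.

Move, one coordinate at a time, from a point where $v_p=\beta$ to a point where $v_p<\beta$. After renumbering, we find $y_0,y_1\in\mathscr X_2$ and $z_0\in\mathscr X_{3:n}$ with $v_p(y_0,z_0)=\beta>v_p(y_1,z_0)$. The compact set
$$C:=\{q\in\mathscr M_{1:2}:E_q(g\,|\,X_2=y_0)=\beta\}$$
contains $p_{1:2}(\cdot|z_0)$, under which $g$ has expectation less than $\beta$. Among the minimizers of $E_q(g)$ on $C$, choose a $q$ of largest Euclidean norm. Then $E_q(g)<\beta=E_q(g|y_0)$, so $q$ is not a product.

For (ii), let $p'\in\mathscr M(K)$ have marginal $q$. Since $E_q(g)\ne E_q(g|y_0)$, the function $v_{p'}$ is non-constant, and so $v_{p'}\le\beta$. But $\beta=E_q(g|y_0)$ is an average, with positive weights, of the numbers $v_{p'}(y_0,z)$. Hence they all equal $\beta$, and $p'_{1:2}(\cdot|z)\in C$ for every $z\in\mathscr X_{3:n}$.

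Now $q$ is a mixture of these conditionals with positive weights. They must therefore all minimize the expectation of $g$ on $C$. By strict convexity of the squared norm, they all equal $q$. Thus $p'=q\times p'_{3:n}$.

For (iii), let $2\le k<n$. Call $t\in\mathscr M_{1:k}$ *splitting* if every $p\in\mathscr M(K)$ with marginal $t$ equals $t\times p_{k+1:n}$. We have just shown that $q$ is splitting. Given a splitting $t$, the set
$$R:=\{r:t\times r\in\mathscr M_{1:k+1}\}$$
is non-empty and compact. Let $r_{k+1}\in R$ have largest norm. If $k+1=n$, we are done.

Otherwise, let $p\in\mathscr M(K)$ have marginal $t\times r_{k+1}$. Because $t$ is splitting, $p_{1:k+1}(\cdot|z)=t\times r^z$ for each $z\in\mathscr X_{k+2:n}$, where $r^z\in R$. The mass function $r_{k+1}$ is a mixture of the $r^z$ with positive weights, so they all equal $r_{k+1}$. Hence $t\times r_{k+1}$ is splitting, and we continue by induction. ∎

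For Proposition 11 we need two lemmas. We repeatedly use the elementary inequality $|A+B|\ge|A|+|B|-1$ for finite non-empty sets of reals. Since $S(w)=\sum_{x\in w}\{0,x\}$ and $S(ww')=\sum_{x\in w'}xS(w)$, it gives
$$|S(w)|-1\ge|w|\quad\text{and}\quad|S(ww')|-1\ge|w'|\,(|S(w)|-1).\tag{6}$$
Call a list $w$ *full* if $S(w)\supseteq\{0,t,2t,\dots,|w|t\}$ for some $t>0$.

**Lemma 14** *(i) A product of full lists is full.*

*(ii) If $w$ is not full, then $|S(ww')|-1\ge\frac32|ww'|$ for every list $w'$.*

*(iii) If $w$ has $k$ different entries, then $|S(w)|-1\ge k^2/2$.*

**Proof.** For (i), let $t$ and $t'$ witness the fullness of $w$ and $w'$. Then $S(ww')$ includes $t\sum_{x\in w'}x\{0,\dots,|w|\}$. This is $t$ times the sum of $|w|$ copies of $S(w')$, so it includes $tt'\{0,\dots,|w||w'|\}$.

For (ii), scale and order $w$ so that $1=w_1\le\dots\le w_m$, and put $S_i:=S(w_1,\dots,w_i)$. If $S_{i-1}$ is an interval of integers that meets $S_{i-1}+w_i$, then $S_i$ is again an interval of integers. Since $S_1=\{0,1\}$ and $w$ is not full, these two sets must be disjoint for some $i\ge2$. Then $|S_i|\ge2i$ and $w_i>1$. For each $\ell>i$, both $w_1+\dots+w_\ell$ and $w_2+\dots+w_\ell$ exceed $\max S_{\ell-1}$. Hence $|S(w)|-1\ge2m-1\ge\frac32m$. Now apply (6).

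Part (iii) is classical; see [8]. Take entries $w_1<\dots<w_k$, with partial sums $W_\ell$. The $\ell$ subset sums $W_\ell$ and $W_\ell-w_i$, for $i<\ell$, are different and lie in $(W_{\ell-1},W_\ell]$. Sum over $\ell$. ∎

The second part of the next lemma adapts the argument of Balog and Roche-Newton [1, Theorems 2.1 and 2.2].

**Lemma 15** *Let $e$ be the number of unordered non-parallel pairs among $u_1,\dots,u_d$. Let $w$ be a list, and put $s:=|S(w)|$.*

*(i) We have $|Z(w)|\ge e(s-1)^2$.*

*(ii) If a list $r$ has disjoint sublists $\alpha w$ and $\alpha'w$, with $\alpha,\alpha'>0$, then $\sigma(r)\ge2|Z(w)|(1-1/s)+1$.*

**Proof.** For (i), let $Q_y:=\sum_{i\le y}S(w)u_i$, with $Q_0:=\{0\}$. Let $e_y$ count the $i<y$ for which $u_i$ is not parallel to $u_y$. Projecting along $u_y$ shows that $Q_{y-1}$ meets at least $1+e_y(s-1)$ lines parallel to $u_y$. On each of them, adding $S(w)u_y$ creates at least $s-1$ new points. So $|Q_y|-|Q_{y-1}|\ge e_y(s-1)^2$, and we sum over $y$.

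For (ii), put $P:=Z(w)$, so that $Z(r)\supseteq\alpha P+\alpha'P$. The non-zero points of $P$ lie on $k\ge2$ rays from the origin. Order these by slope, and let the $i$th ray carry $m_i$ of the points.

If $x$ and $x'$ lie on rays $i$ and $i+1$, then the slope of $\alpha x+\alpha'x'$ lies strictly between theirs. It is a strictly increasing function of $\|x'\|/\|x\|$. This ratio takes at least $m_i+m_{i+1}-1$ values, by the sumset inequality applied to logarithms. The $k$ original slopes also occur, so
$$\sigma(r)\ge k+\sum_{i<k}(m_i+m_{i+1}-1)=2|P|+1-(m_1+1)-(m_k+1).$$
The $m_1+1$ points of $P$ on the first ray, counting the origin, involve only the $u_y$ of smallest slope. Adding $S(w)u_{y'}$, for a $u_{y'}$ of another slope, gives $(m_1+1)s$ different points of $P$. Hence $m_1+1\le|P|/s$, and likewise $m_k+1\le|P|/s$. ∎

**Proof of Proposition 11.** Put $r:=r_3\cdots r_n$. Say that the vectors form a *star* if $d-1$ of them are parallel. They can then be written as $u,c_1v,\dots,c_{d-1}v$, with $u$ and $v$ linearly independent and $c$ a list. In that case $e=d-1$, and
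$$Z(w)=S(w)u+S(cw)v,\qquad|Z(w)|=|S(w)|\,|S(cw)|.\tag{7}$$
Otherwise $e\ge\frac43(d-1)$. Indeed, if no two vectors are parallel, then $d\ge3$ and $e=d(d-1)/2$. If the largest parallel class has size $k$ with $2\le k\le d-2$, then $d\ge4$ and $e\ge k(d-k)\ge2(d-2)$.

Suppose first that the vectors form a star and that $c,r_3,\dots,r_n$ are all full. By Lemma 14(i) and (7), there are $t,t'>0$ such that $Z(r)$ contains $atu+bt'v$ for all integers $0\le a\le N$ and $0\le b\le(d-1)N$. These vectors have $\tau(d,n)$ slopes, as required. After renumbering the $r_k$, we may therefore assume that
$$\text{the vectors do not form a star, or they do and one of }c,r_3\text{ is not full.}\tag{8}$$

*The case $d=2$.* The vectors form a star and $c$ has length one. So $n\ge3$, and $r_3$ is not full. Apply Lemma 15(ii) with $w:=r_3\cdots r_{n-1}$ and $(\alpha,\alpha'):=r_n$. Since $|Z(w)|=s^2$, we get $\sigma(r)\ge2s(s-1)+1$.

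If $n=3$, then $s=2$, and the bound is $5=\tau(2,3)$. If $n\ge4$, then $s-1\ge\frac34N$ by Lemma 14(ii). Hence $\sigma(r)>\frac98N^2+1$, and so $\sigma(r)\ge N^2+2\ge\tau(2,n)$.

*The case $d^{n-4}\ge20000$.* Put $B:=(d-1)N$. Excluding the pairs with a common factor $2$, $3$ or $5$ gives, with $\mu$ the Möbius function,
$$\tau(d,n)\le2+\sum_{k\mid30}\mu(k)\Big\lfloor\frac Nk\Big\rfloor\Big\lfloor\frac Bk\Big\rfloor\le2+0.64NB+4(N+B)\le0.65(d-1)N^2.\tag{9}$$
Let $r':=r_4\cdots r_n$. Its length is $U:=N/d\ge20000d$.

Suppose that $r'$ has more than $U/100$ different entries, and take $w:=r'$. By Lemma 14(iii), $s-1\ge U^2/20000\ge N$. Using two entries of $r_3$ as $\alpha$ and $\alpha'$, Lemma 15 gives $\sigma(r)\ge|Z(w)|\ge(d-1)N^2$. This suffices by (9).

Otherwise, pair off equal entries of $r'$. At most $U/100$ entries are left over, so $r'$ contains two disjoint copies of a list $h$ with $|h|\ge0.495U$. Then $r$ contains two disjoint copies of $w:=r_3h$, and $|w|\ge0.495N$. We claim that
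$$|Z(w)|\ge\tfrac43(d-1)|w|^2.$$
If the vectors do not form a star, this follows from Lemma 15(i) and (6). If they do, then (8) and Lemma 14(ii) give $|S(cw)|\ge\frac32(d-1)|w|$, and the claim follows from (6) and (7).

Since $s>1000$, Lemma 15(ii) now yields
$$\sigma(r)\ge2\cdot\tfrac43\cdot0.495^2\cdot0.999\,(d-1)N^2>0.65(d-1)N^2.$$
Again (9) finishes the proof. ∎

**Proof of Theorem 7.** Suppose that S-irrelevance fails. By Lemma 6 and Proposition 10, $\mathscr M(K)$ contains some $p=q\times r_3\times\dots\times r_n$ with $q$ not a product. It is positive by Lemma 4. Choose a gamble $g$ on $\mathscr X_1$ for which $E_q(g|X_2=y)$ depends on $y$. The vectors
$$u_y:=\big(q_2(y),\ E_q(\mathbb I_{X_2=y}\,g)\big),\qquad y\in\mathscr X_2,$$
are then not all parallel.

Let $r:=r_3\times\dots\times r_n$, which we also regard as the list of its values. For an event $G\subseteq\mathscr X_{2:n}$ with sections $G_y\subseteq\mathscr X_{3:n}$,
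$$\big(p(G),E_p(\mathbb I_Gg)\big)=\sum_yr(G_y)u_y.$$
The sections can be chosen freely, so every slope in $Z(r)$ equals $E_p(g|G)$ for some non-empty $G$. By Lemma 4(i), it is the expectation of $g$ under an element of $\mathscr M(K_1)$. Proposition 11 gives $|\mathscr M(K_1)|\ge\sigma(r)\ge\tau(d,n)$, a contradiction. ∎

**Proof of Corollary 8.** Let $K$ be an independent product. Apply Theorem 7 and Lemma 6 with each variable in the role of $X_1$. Under every $p\in\mathscr M(K)$, each variable is then independent of all the others together, so $\mathscr M(K)\subseteq\mathscr P^\times$.

For $D\in\mathbf D(K)$, the convex set $\mathscr M(D)$ is therefore a singleton $\{p\}$ with $p\in\mathscr P^\times$, and $D\supseteq D_p$ by (1). Hence $K\supseteq K_{\mathscr P^\times}$. As $K_{\mathscr P^\times}$ is itself an independent product, it is the smallest. ∎

**Proof of Theorem 9.** Identify the spaces $\mathscr X_j$, fix an outcome $x^*$, and put $h:=\mathbb I_{\{x^*\}}-1/d$. Define
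$$q(x,y):=\frac1{d^2}+\frac{\rho}{d-1}h(x)h(y).$$
This is a symmetric mass function with uniform marginals and smallest value $(1-\rho)/d^2>0$. Under the uniform distribution, $h$ has mean $0$ and variance $(d-1)/d^2$. So the events $X_1=x^*$ and $X_2=x^*$ have correlation $\rho$ under $q$. Let $p$ be the product of $q$ with the uniform mass function on $\mathscr X_{3:n}$.

Suppose that a non-empty $G\subseteq\mathscr X_{2:n}$ has $a$ points with $X_2=x^*$ and $b$ other points. Then
$$p_1(\cdot|G)=\nu_\lambda:=\frac1d+\frac{\rho(d\lambda-1)}{d-1}\,h,\qquad\lambda:=\frac a{a+b}.$$
The possible pairs $(a,b)$ are the non-zero integer pairs with $0\le a\le N$ and $0\le b\le(d-1)N$. So these conditionals form a set $\mathscr F$ of exactly $\tau(d,n)$ positive mass functions, which contains the uniform one, $\nu_{1/d}$. By symmetry, the conditionals of $X_2$ also lie in $\mathscr F$.

Let $\mathscr P$ consist of $p$ and all products of $n$ elements of $\mathscr F$. Take $I$, $O$ and $G$ as in Definition 3. Conditioning the products on $G$ yields exactly the products over $O$ of elements of $\mathscr F$. For $p$ there are two cases.

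- If $\{1,2\}\subseteq O$, then $p_O(\cdot|G)=p_O$.
- Otherwise, the variables indexed by $O\setminus\{1,2\}$ remain uniform and independent of all other variables given $G$. At most one further variable is indexed by $O$, and its conditional lies in $\mathscr F$. So $p_O(\cdot|G)$ is one of the products already obtained.

In both cases, the set of conditionals does not depend on $G$, and for $|O|=1$ it is $\mathscr F$. By (3), $K_{\mathscr P}$ is an independent product of $n$ copies of $K_{\mathscr F}$. Their independent natural extension $K$ therefore satisfies $K\subseteq K_{\mathscr P}\subseteq K_{D_p}$, whence $p\in\mathscr M(K)$. Lemmas 2 and 6 give the remaining claims. ∎

**Proof of Theorem 12.** Put $K:=\bigotimes_jK_{\mathscr P_j}$. Since $K_{\mathscr P^\times}$ is coherent and includes (2), $K$ exists and $K\subseteq K_{\mathscr P^\times}$.

We first note that the non-empty subset sums of $M$ vectors in $\mathbb R_{>0}\times\mathbb R$, not all parallel, have at least $M+1$ slopes. Start with the sum of the vectors of smallest slope. Add the others one at a time, in non-decreasing order of slope, and then remove the initial vectors one at a time. Each of these $M$ steps strictly increases the slope.

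Now suppose that $X_j$ depends on the other variables under some $p\in\mathscr M(K)$. Choose a gamble $g$ on $\mathscr X_j$ whose conditional expectation given the other variables is non-constant. Apply the observation to the $d^{n-1}$ vectors $(p(G),E_p(\mathbb I_Gg))$, where $G$ ranges over the singletons of $\mathscr X_{1:n\setminus\{j\}}$. Lemma 4(i) gives $|\mathscr P_j|\ge d^{n-1}+1$. So if all $|\mathscr P_j|\le d^{n-1}$, then $\mathscr M(K)\subseteq\mathscr P^\times$. As in the proof of Corollary 8, this implies $K\supseteq K_{\mathscr P^\times}$.

For sharpness, let $p$ be proportional to $1+\mathbb I_{\{(x^*,\dots,x^*)\}}$, which is not a product. For non-empty $G\subseteq\mathscr X_{1:n\setminus\{j\}}$, the conditional $p_j(\cdot|G)$ is either uniform or proportional to $|G|+\mathbb I_{\{x^*\}}$, where $1\le|G|\le d^{n-1}$. Let $\mathscr P_j$ consist of these $d^{n-1}+1$ mass functions. Then $K_{D_p}$ includes (2), so $p\in\mathscr M(K)$. But $p\notin\mathscr P^\times=\mathscr M(K_{\mathscr P^\times})$, so $K\ne K_{\mathscr P^\times}$. ∎

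**Proof of Corollary 13.** For (i), by Theorem 12 it suffices to show that the right-hand side of (5) is $K_{\mathscr P^\times}$ when $K_j=K_{\mathscr P_j}$ with $\mathscr P_j$ finite.

If $D_j\in\mathbf D(K_j)$, then $\mathscr M(K_{D_j})=\mathscr M(D_j)$ is a convex subset of $\mathscr P_j$, and hence a singleton $\{\nu_j\}$. Put $\nu:=\nu_1\times\dots\times\nu_n$. Lemma 4(i), applied with the marginals $K_{D_j}$, gives $\mathscr M(\bigotimes_jD_j)=\{\nu\}$. Hence $\bigotimes_jD_j\supseteq D_\nu$ by (1). For the choice $D_j=D_{\nu_j}$ equality holds, because $D_\nu$ is coherent and contains all the generators. The intersection is therefore $K_{\mathscr P^\times}$.

For (ii), use the example in Theorem 12. For $n\ge4$ we have $N\ge4$, and so
$$\tau(2,n)=1+2\sum_{k\le N}\varphi(k)>2N+1=2^{n-1}+1.$$
By Corollary 8, the smallest independent product is $K_{\mathscr P^\times}$. The many-to-one extension is strictly smaller, so it is not an independent product. ∎
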